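# PIECEWISE-LINEAR RESISTIVE NETWORKS AS LINEAR PROGRAMS: A LOGARITHMIC THRESHOLD AND A FORBIDDEN SUBGRAPH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A network of strictly increasing, concave, piecewise-linear resistors is a generalized linear complementarity problem. We ask when Mangasarian's linear program solves it with an objective that is independent of the sources and breakpoints. On $N$ nodes such an objective exists whenever the slopes of each resistor differ by a factor of at most $1+1/(2\ln N)$. This order is best possible: for every fixed $\delta>0$, some series-parallel networks with factor $1+O(1/\log N)$ need a list of $\exp(N^{1-\delta})$ such objectives. The directed graphs on which an objective exists for all slopes are characterized by one forbidden configuration.

---

This paper determines how far the linear programming approach of Mangasarian [8] reaches on an application named there, nonlinear resistive networks [4]. Let $G$ be a connected directed graph with $N\ge2$ nodes and $m$ arcs, with parallel arcs allowed but no loops. Let $A$ be its node-arc incidence matrix, and let $\mathcal V=\operatorname{range}A^T$ and $\mathcal C=\ker A=\mathcal V^\perp$. The problem is to find voltages $v\in\mathcal V$ and currents $i\in\mathcal C$ such that

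$$i_e=\min_{1\le l\le k}\{g^l_ev_e+q^l_e\},\qquad e=1,\dots,m. \tag{1}$$

The graph and the slopes $g^l_e>0$ make up the *network*. The offsets $q^l_e$ carry the independent sources and the positions of the breakpoints. A convex resistor is put in this form by reversing its arc. The *slope ratio* of the network is

$$\kappa=\max_{e,l,l'}\ g^l_e/g^{l'}_e .$$

Slopes on different arcs are not compared. For every $q$, system (1) has exactly one solution, because it is the optimality condition for minimizing a strictly convex coercive function of $v$ over $\mathcal V$.

Identify $x=(v,i)\in\mathcal V\times\mathcal C$ with a vector in $R^m$. Write $\circ$ for the componentwise product, and put $M(g)x=g\circ v-i$ and $M^l=M(g^l)$. Then (1) is the generalized linear complementarity problem of [8], and the linear program associated with it there is

$$\text{Minimize } p^Tx\quad\text{subject to}\quad M^lx+q^l\ge0,\quad l=1,\dots,k. \tag{2}$$

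We say that $p$ *works* for $q$ if the solution of (1) is the unique solution of (2). An objective is *universal* if it works for every $q$. A list of objectives is *complete* if for every $q$ some member works.

Theorem 1 of [8] always provides a working $p$, but constructs it from the solution. That paper leaves open the scope of its conditions, meaning the class of problems for which they can easily be verified. The conditions cease to involve $q$ when the auxiliary vector $c$ in them is zero, as in its Corollary 1. They then ask for a matrix $Q$ and vectors $s^l\ge0$ such that

$$M^lQ\in Z\ \ (l=1,\dots,k),\qquad p=\sum_l(M^l)^Ts^l,\qquad \sum_l s^l>0,\qquad p^TQ>0, \tag{3}$$

where $Z$ is the class of matrices with nonpositive off-diagonal entries. This is the hidden $Z$ property, studied in [7,1,11,10] and for block matrices in [9,6]. Diagonal dominance is a known sufficient condition for it [11,12]. We know of no earlier result that locates the boundary of this class among networks.

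Our main result, Theorem 2 with its corollary, is that the largest slope ratio guaranteeing a universal objective on $N$ nodes is $1+\Theta(1/\log N)$. The lower bound on the number of objectives rests on Theorem 1, an exact spectral criterion for networks built from antiparallel pairs of resistors. The existence half combines a dominance argument with the localization theorem for electrical flows [13,5]. Theorem 3 identifies the graphs on which the slopes do not matter. All the negative results concern the program (2), and make no claim that (1) is hard to solve by other means.

We begin with the dual variables of (2). For $g>0$ the matrix $M(g)$ is nonsingular, since $g\circ v=i$ gives $v^T(g\circ v)=v^Ti=0$. Given $p$, define $y(g)$ by $M(g)^Ty(g)=p$. If $p^Tx=\alpha^Tv-\beta^Ti$, then $y(g)$ is the unique $y$ with

$$y-\beta\in\mathcal V,\qquad g\circ y-\alpha\in\mathcal C. \tag{4}$$

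A *selection* chooses one of the $k$ pieces on each arc, and we also denote its vector of slopes by $g$. The next lemma is a network form of a familiar description of hidden $Z$-matrices with positive principal minors [11,10].

**Lemma 1.** *(a) For every selection $g$ there is a $q$ such that an objective $p$ works for $q$ if and only if $y(g)>0$.*

*(b) The following are equivalent: $p$ is universal; $y(g)>0$ for every selection $g$; $p$ satisfies (3).*

**Proof.** (a) Let $q$ be $0$ on the selected pieces and $1$ on the others. Then $x=0$ solves (1), and near $0$ the constraints of (2) reduce to $M(g)x\ge0$. Since $p^Tx=y(g)^TM(g)x$, the origin is the unique minimizer exactly when $y(g)>0$.

(b) If $p$ is universal, then $y(g)>0$ for every selection by (a). If $p$ satisfies (3), then (2) is feasible and dual feasible for every $q$, and by [8, Theorem 1] each of its solutions solves (1). So $p$ is universal.

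It remains to derive (3) from positivity at all selections. By Cramer's rule, each $y_e(g)$ is a quotient of functions that are affine in each $g_f$ separately, and the denominator has constant sign for $g>0$. Hence $y(g)>0$ on the whole box spanned by the selections.

Suppose $p=\sum_l(M^l)^Ty^l$ with $y^l\ge0$. Averaging the slopes of each arc with the weights $y^l_e$ gives a point $g$ of the box with $\sum_ly^l=y(g)>0$. Thus no such representation of $p$ omits an arc. By Farkas' lemma there is, for each arc $e$, a vector $Q_e$ with $p^TQ_e>0$ and $(M^lQ_e)_f\le0$ for all $l$ and all $f\ne e$. Take these vectors as the columns of $Q$, and obtain the $s^l$ by placing $y(g)$ on the pieces of any one selection $g$. □

For reference conductances $\gamma>0$, let $\Gamma=\operatorname{diag}(\gamma)$ and $L=A\Gamma A^T$, and define the *transfer matrix*

$$T=A^TL^+A\Gamma .$$

It is the projector onto $\mathcal V$ along $\Gamma^{-1}\mathcal C$. Every objective has the form $p=M(\gamma)^Tr$, which corresponds to $\alpha=\Gamma r$ and $\beta=r$. If $g=\gamma\circ(\mathbf 1-\delta)>0$, where $\mathbf 1$ is the vector of ones, then (4) says that $y(g)$ is the unique solution of

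$$y=r+T(\delta\circ y). \tag{5}$$

We write $|T|$ for the matrix of absolute values and $\rho$ for the spectral radius.

For $0\le\varepsilon<1$, the *paired network* on $(G,\gamma)$ replaces each arc $e$ by an arc $e'$ of the same direction and an arc $e''$ of the opposite direction. Both have least slope $\gamma_e(1-\varepsilon)$ and greatest slope $\gamma_e(1+\varepsilon)$. Antiparallel pairs arise when a characteristic that is neither concave nor convex is split into a concave and a convex part.

**Theorem 1.** *Let $T$ be the transfer matrix of $(G,\gamma)$. The paired network has a universal objective if and only if*

$$\varepsilon\,\rho(|T|)<1. \tag{6}$$

*If (6) fails, there is a family of $2m$ selections such that no objective has $y(g)>0$ at all of them.*

**Proof.** The voltage space of the paired graph is $\{(v,-v):v\in\mathcal V\}$, and its current space is $\{(i',i''):i'-i''\in\mathcal C\}$. With conductance $\gamma_e$ on both $e'$ and $e''$, its transfer matrix is therefore $\frac12\begin{pmatrix}T&-T\\-T&T\end{pmatrix}$. So (5) reads

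$$y'=r'+\tfrac12T\xi,\qquad y''=r''-\tfrac12T\xi,\qquad \xi=\delta'\circ y'-\delta''\circ y''. \tag{7}$$

In particular $y'+y''$ equals $w=r'+r''$ for every selection.

(Necessity) For $s\in\{-1,1\}^m$ consider the selection $\delta'=\varepsilon s$, $\delta''=-\varepsilon s$. It gives $\xi=\varepsilon\,s\circ w$, so that (7) becomes an explicit formula. Let $s^e$ be the sign vector of row $e$ of $T$, with either sign at a zero entry.

Suppose that $y',y''>0$ at the $2m$ selections $s=\pm s^e$. Then $w>0$. Evaluating $y'_e$ at $s=-s^e$ and $y''_e$ at $s=s^e$ gives

$$r'_e>\tfrac{\varepsilon}{2}(|T|w)_e,\qquad r''_e>\tfrac{\varepsilon}{2}(|T|w)_e .$$

Adding these, we obtain $w>\varepsilon|T|w$ with $w>0$, which implies (6). This proves the last assertion and, by Lemma 1, necessity.

(Sufficiency) Let $w=(I-\varepsilon|T|)^{-1}\mathbf 1>0$ and $r'=r''=w/2$, and fix a selection. On the set where $y',y''\ge0$ and $y'+y''=w$, we have $|\xi|\le\varepsilon w$. The right side of (7) therefore maps this set into itself, and every image has all components at least $1/2$. By Brouwer's theorem the unique solution of (7) is positive, and Lemma 1 applies. □

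The objective just constructed is $p^Tx=-\frac12w^T(i'+i'')$, so the linear program maximizes a weighted sum of the currents.

We next need the largest possible order of $\rho(|T|)$. Schild, Rao and Srivastava [13] proved that it is $O(\log^2N)$. The following improvement is due to Gurel-Gurevich, Nachmias and Sachdeva [5]. We include the entropy argument so that the constant can be checked.

**Lemma 2.** *For every $(G,\gamma)$, $\ \rho(|T|)\le2\ln N$.*

**Proof.** Let $a_e$ be column $e$ of $A$. The matrix $|T|$ is similar to the symmetric matrix with entries $\sqrt{\gamma_e\gamma_f}\,|a_e^TL^+a_f|$. It suffices to bound the quadratic form $\Phi$ of that matrix at a unit vector $w>0$.

For each node $z$ let $\mu_z=\frac12\sum_{e\ni z}w_e^2$, so that $\mu$ is a positive probability vector. Put $D=\operatorname{diag}(\mu)$ and $H_t=\exp(-tD^{-1}L)D^{-1}$. The matrix $H_t$ is symmetric, and $H_{2t}=H_tDH_t$. Its column $h=h^z_t$ is positive for $t>0$, satisfies $\mu^Th=1$ and $D\dot h=-Lh$, and tends to $\mathbf 1$ exponentially fast. Since $\mathbf 1^Ta_f=0$, we have $L\int_0^\infty H_ta_f\,dt=a_f$. Hence

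$$a_e^TL^+a_f=2\int_0^\infty\sum_z\mu_z\,(a_e^Th^z_t)(a_f^Th^z_t)\,dt,$$

and consequently

$$\Phi\le2\sum_z\mu_z\int_0^\infty\Big(\sum_ew_e\sqrt{\gamma_e}\,|a_e^Th^z_t|\Big)^2dt .$$

For $a,b>0$, the inequality between the logarithmic and arithmetic means gives $(a-b)^2\le\frac{a+b}2(a-b)(\ln a-\ln b)$. Apply this to the values of $h$ at the two ends of each arc, and then use the Cauchy–Schwarz inequality. The integrand is at most

$$(\mu^Th)\,(\ln h)^TLh=-\frac{d}{dt}\sum_u\mu_uh_u\ln h_u .$$

The last sum equals $\ln(1/\mu_z)$ at $t=0$ and tends to $0$. Therefore $\Phi\le2\sum_z\mu_z\ln(1/\mu_z)\le2\ln N$. □

The diamond graphs show that the order is attained by series-parallel graphs. Let $D_0$ be a single arc. To form $D_h$, connect two copies of $D_{h-1}$ in series to make a *side*, and connect two sides in parallel, with all arcs directed from the first terminal toward the second. Then $D_h$ has $4^h$ arcs and $2+\frac23(4^h-1)$ nodes, which is at most $4^h$ for $h\ge1$. The orthogonal basis used below is the Haar basis of Dilworth, Kutzarova and Ostrovskii [2], who made a closely related estimate.

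**Lemma 3.** *For $D_h$ with unit conductances, $\ \rho(|T|)>\frac23(h+1)$.*

**Proof.** For each copy $B$ of $D_j$ in the construction, $1\le j\le h$, let $\chi_B$ be $+1$ on one side of $B$, $-1$ on the other, and $0$ elsewhere. These vectors are circulations and are mutually orthogonal. Their number is $(4^h-1)/3=\dim\mathcal C$. Thus

$$I-T=\sum_B\chi_B\chi_B^T/\|\chi_B\|^2,$$

where $\|\chi_B\|^2=4^j$ for a copy of $D_j$.

Put $\sigma_j=\sum_{j<j'\le h}4^{-j'}$, so that $\sigma_j<4^{-j}/3$. Fix an arc $e$, and consider the arcs $f\neq e$ for which the smallest copy containing both $e$ and $f$ is a $D_j$. Of these, $4^{j-1}$ lie on the same side as $e$ and have $|T_{ef}|=4^{-j}+\sigma_j$. The other $2\cdot4^{j-1}$ have $|T_{ef}|=4^{-j}-\sigma_j$. Together they contribute $\frac34-4^{j-1}\sigma_j>\frac23$ to row $e$ of $|T|$. Also $T_{ee}=1-\sigma_0>\frac23$. So every row sum exceeds $\frac23(h+1)$. □

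The main result follows from these estimates.

**Theorem 2.** *(a) Every network on $N$ nodes with $\kappa\le1+1/(2\ln N)$ has a universal objective. For rational slopes one can be computed in polynomial time.*

*(b) For all integers $h,t\ge1$ there is a series-parallel network with $k=2$, at most $t4^h$ nodes and*

$$\kappa=1+\frac6{2h-1}$$

*that has no universal objective. Every complete list for it has at least $\exp\big(t/(2\cdot4^h)\big)$ members.*

**Proof.** (a) Let $\gamma_e$ be the greatest slope on arc $e$, and let $\eta=1-1/\kappa$. Every selection has $0\le\delta\le\eta\mathbf 1$. Since $\eta\le1/(1+2\ln N)$, Lemma 2 gives $\eta\rho(|T|)<1$. Let $T_+$ be the entrywise positive part of $T$. Adapting the vector used for diagonally dominant matrices in [12], set

$$d=(I-\eta|T|)^{-1}\mathbf 1,\qquad r=d-\eta T_+d,\qquad p=M(\gamma)^Tr .$$

If $0\le y\le d$, then

$$\mathbf 1=d-\eta|T|d\ \le\ r+T(\delta\circ y)\ \le\ d .$$

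By Brouwer's theorem the solution of (5) is positive for every selection, so $p$ is universal by Lemma 1. Computing $p$ takes only rational linear algebra.

(b) Take the paired network on $D_h$ with $\gamma=\mathbf 1$, two pieces per arc, and $\varepsilon=3/(2h+2)$. Its slope ratio is $(1+\varepsilon)/(1-\varepsilon)=1+6/(2h-1)$. By Lemma 3, condition (6) fails. Theorem 1 then supplies a family of $n=2\cdot4^h$ selections at which no objective is positive throughout.

Connect $t$ copies of this network in series. The spaces $\mathcal V$ and $\mathcal C$ are direct sums over the copies. By (4), for a fixed objective the part of $y(g)$ on one copy depends only on the slopes selected in that copy.

Choosing one member of the family in each copy gives $n^t$ indexed selections. A fixed objective has $y(g)>0$ for at most $(n-1)^t$ of them. By Lemma 1(a), a complete list must cover all $n^t$. Its length is therefore at least $(n/(n-1))^t\ge e^{t/n}>1$. □

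**Corollary 1.** *Let $\kappa^*(N)$ be the supremum of the numbers $\kappa$ such that every network with at most $N$ nodes and slope ratio at most $\kappa$ has a universal objective. For $N\ge4$,*

$$1+\frac1{2\ln N}\ \le\ \kappa^*(N)\ \le\ 1+\frac6{2\lfloor\log_4N\rfloor-1}.$$

*For fixed $0<\theta<\frac12$ and large $N$, there are series-parallel networks with at most $N$ nodes, $k=2$ and slope ratio $1+(6+o(1))/(\theta\log_2N)$ whose complete lists all have at least $\exp(N^{1-2\theta}/4)$ members.*

**Proof.** The first inequality is Theorem 2(a). For the second, take $h=\lfloor\log_4N\rfloor$ and $t=1$ in Theorem 2(b). For the last assertion, take $h=\lfloor\theta\log_4N\rfloor$ and $t=\lfloor N/4^h\rfloor\ge N^{1-\theta}/2$. □

The logarithm is a property of graphs. Theorem 1 uses only the relation $\mathcal C=\mathcal V^\perp$, so it applies to any subspace $\mathcal V$. For the projector $T=\frac12(I+H/\sqrt m)$, with $H$ a symmetric Hadamard matrix of order $m\ge4$, every row sum of $|T|$ is at least $\sqrt m/2$. In that setting universal objectives already disappear at slope ratio $1+O(1/\sqrt m)$.

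We turn to the graphs that tolerate all slopes. Paths and cycles may use arcs in either direction unless they are called directed. A *theta* consists of three internally disjoint paths from a node $a$ to a node $b$. It is *bad* if, in some order, the first path contains a forward arc, the second contains a backward arc, and the third contains both. In a theta that is not bad, if one path is not directed, then the other two are directed in the same sense.

A *merge* is either of two operations:

- replace two arcs with the same tail and the same head by one arc;
- replace arcs $a\to z$ and $z\to b$ by $a\to b$, where $a\ne b$ and $z$ meets no other arc.

A *block* is a maximal nonseparable subgraph, regarded as a graph by itself. We use Duffin's theorem [3] in the following form. If a nonseparable graph with at least two edges contains no subdivision of $K_4$, then deleting any edge $ab$ leaves a graph built from single edges by series and parallel connections with terminals $a$ and $b$.

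**Theorem 3.** *The following statements about $G$ are equivalent.*

*(i) Every network on $G$ has a universal objective.*

*(ii) Every network on $G$ with $k=2$ and $\kappa\le11$ has a universal objective.*

*(iii) $G$ contains no bad theta.*

*(iv) Each block of $G$ can be reduced by merges to a single arc or to a cycle.*

**Proof.** Clearly (i) implies (ii).

((ii) implies (iii)) First consider the smallest bad theta $F$. Its paths consist of a forward arc 1, a backward arc 2, and a forward arc 3 with a backward arc 4 in either order. Here

$$\mathcal V=\{v: v_1+v_2=0,\ v_3-v_4=v_1\},\qquad \mathcal C=\{i: i_3+i_4=0,\ i_1-i_2+i_3=0\}.$$

Let $\tau=5/2$ and $\varepsilon=5/6$. Give arcs 1 and 2 the slopes $\frac\tau2(1\pm\varepsilon)$, and give arcs 3 and 4 the reciprocals of these slopes. The slope ratio is $11$. We claim that

$$y(g)\ge0\ \text{ for all selections of } F\quad\text{only if}\quad p=0. \tag{8}$$

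Put $j=g\circ y$, and define

$$w=y_1+y_2,\qquad u=y_1-y_2,\qquad w'=j_3+j_4,\qquad u'=j_3-j_4 .$$

By (4), the four quantities $w$, $w'$, $2(y_3-y_4)-u$ and $2(j_1-j_2)+u'$ do not depend on $g$. For signs $s,s'$, select

$$g_1,\,g_2=\tfrac\tau2(1\pm s\varepsilon),\qquad 1/g_3,\,1/g_4=\tfrac\tau2(1\pm s'\varepsilon).$$

The last two invariants become $\tau(u'+s'\varepsilon w')-u$ and $\tau(u+s\varepsilon w)+u'$. Solving for $u$ and $u'$ gives

$$u=u_0+\varepsilon\,\frac{\tau s'w'-\tau^2sw}{1+\tau^2},\qquad u'=u_0'-\varepsilon\,\frac{\tau^2s'w'+\tau sw}{1+\tau^2},$$

with $u_0,u_0'$ independent of the signs. If $y\ge0$ for all signs, then $|u|\le w$ and $|u'|\le w'$ for all signs. Hence

$$\varepsilon(\tau^2w+\tau w')\le(1+\tau^2)w,\qquad \varepsilon(\tau^2w'+\tau w)\le(1+\tau^2)w'.$$

Add these inequalities. Since $\varepsilon(\tau^2+\tau)/(1+\tau^2)=175/174>1$, we obtain $w=w'=0$. So $y=0$ and $p=0$, which proves (8).

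Now let $G$ contain a bad theta, and mark four arcs that make it bad. Removing them from the theta leaves three trees. Extend these to a spanning forest $W$ of $G$ with three components. Contracting $W$ turns the marked arcs into $F$. Give the marked arcs the slopes above and reference conductance 1. Make every other arc linear, with both slopes equal to its reference conductance.

Let $T_0$ be the principal submatrix of $T$ on the marked arcs. We show that $T_0$ can be made arbitrarily close to the transfer matrix $T_F$ of $F$. First let the conductances of the unmarked arcs outside $W$ tend to $0$. The formula $T=A^TL^+A\Gamma$ is continuous in this limit, because the remaining subgraph is connected and spanning. For that subgraph,

$$I-T=\Gamma^{-1}B^T(B\Gamma^{-1}B^T)^{-1}B,$$

where the rows of $B$ form a basis of its circulations. Next let the conductances on $W$ tend to infinity. The rows of $B$, restricted to the marked arcs, form a basis of the circulations of $F$. Therefore $T_0\to T_F$.

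Suppose that all these networks had universal objectives, and take a sequence of them with $T_0\to T_F$. Since $\delta$ vanishes off the marked arcs, (5) gives

$$y_0=(I-T_0\operatorname{diag}\delta)^{-1}r_0>0$$

on the marked arcs for every selection. In particular $r_0\ne0$. Normalize $r_0$ and pass to a convergent subsequence. The matrices $I-T_F\operatorname{diag}\delta$ are nonsingular by the uniqueness in (5). The limit is therefore a nonzero objective for $F$ with $y(g)\ge0$ for all selections, contrary to (8).

((iii) implies (iv)) Merges preserve nonseparability and do not create bad thetas. It is enough to find a merge in a nonseparable graph $H$ that has no bad theta and is neither a single arc nor a cycle.

We first exclude a subdivision of $K_4$. Choosing one arc on each of its six paths would give a tournament on four nodes with no bad theta. For each node $z$ of this tournament, two of its arcs, say those joining it to $a$ and $b$, both enter $z$ or both leave $z$. The path $a,z,b$ is then not directed. So the path from $a$ to $b$ through the fourth node is directed, in the same sense as the arc joining $a$ and $b$. Thus every triangle is transitive, and so is the tournament. Take $z$ to be its sink. Every pair $a,b$ now qualifies, so each of the three other nodes is the middle node of their triangle. This is impossible.

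The graph $H$ contains a theta, with ends $a$ and $b$ say. Divide $H$ into *parts*: each arc joining $a$ and $b$ is a part, and so is each component of $H-a-b$ together with its arcs to $a$ and $b$. Every part contains a path from $a$ to $b$. The three paths of the theta lie in different parts, since otherwise $H$ would contain a subdivision of $K_4$.

We claim that there are two parts in which all paths between $a$ and $b$ are directed in one common sense. If some part contains such a path that is not directed, then any two other parts will do. Otherwise all such paths are directed. No part then contains paths of both senses, for their initial arcs, one leaving $a$ and one leaving $b$, could be joined inside the part to form a path that is not directed. Two of the three or more parts thus have the same sense.

Let $H_0$ be the union of these two parts. A third part supplies a path from $a$ to $b$, so Duffin's theorem shows that $H_0$ is series-parallel with terminals $a$ and $b$. Some step of its construction connects two single arcs. Every arc of $H_0$ lies on a path between the terminals, and all these paths are directed in the same sense. Hence the two arcs can be merged in $H$.

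((iv) implies (i)) We show that for every compact box of positive slopes there are $\alpha,\beta$ for which the solution of (4) is positive throughout the box. By Lemma 1 this suffices. Since $\mathcal V$ and $\mathcal C$ are direct sums over the blocks, we may treat one block at a time.

For a single arc take $\alpha=1$, so that $y=1/g$. For a directed cycle take $\alpha=0$ and $\beta=\mathbf 1$. Then all $g_ey_e$ are equal and $\sum_ey_e>0$, so $y>0$. For any other cycle take $\alpha=\mathbf 1$ and $\beta=0$, and let $s_e=\pm1$ be the directions of the arcs around it. Then $g_ey_e=1+s_e\lambda$, where

$$\lambda=-\frac{\sum_es_e/g_e}{\sum_e1/g_e}\in(-1,1),$$

so again $y>0$.

It remains to undo a merge of arcs 1 and 2 into an arc 0. For parallel arcs put $g_0=g_1+g_2$, and for arcs in series put $1/g_0=1/g_1+1/g_2$. In either case $g_0$ ranges over a compact interval, and by induction suitable $\alpha,\beta$ exist for the merged graph. Keep them on all other arcs.

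For parallel arcs set $\beta_1=\beta_2=\beta_0$, $\alpha_1=\alpha_0$ and $\alpha_2=0$. Then (4) holds with $y_1=y_2=y_0>0$. For arcs in series set $\alpha_1=\alpha_2=\alpha_0$, $\beta_1=\beta_0$ and $\beta_2=0$. Then (4) holds with $g_1y_1=g_2y_2=g_0y_0>0$. □

Our first example shows the threshold of Theorem 1 being reached.

**Example 1.** Let $G$ be a directed triangle with equal conductances. Then $T=I-\frac13\mathbf 1\mathbf 1^T$ and $\rho(|T|)=4/3$. The paired network with slopes $1$ and $\kappa$ has a universal objective exactly when $\kappa<7$, and in that case maximizing the sum of the six currents always solves it. At $\kappa=7$ consider

$$\text{GLCP:}\quad
\begin{aligned}
&i'_1=\min\{v_1,\ 7v_1+1\}, && i''_1=\min\{-7v_1,\ -v_1+1\},\\
&i'_e=\min\{7v_e,\ v_e+1\}, && i''_e=\min\{-v_e,\ -7v_e+1\},\quad e=2,3,\\
&v_1+v_2+v_3=0, && i'_1-i''_1=i'_2-i''_2=i'_3-i''_3 .
\end{aligned}$$

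$$\text{LP:}\quad\text{Maximize }\sum_e(i'_e+i''_e)\ \text{ with the six resistor equations relaxed to }\le .$$

The GLCP is solved by the origin. The multipliers $y'=(2,\frac12,\frac12)$ and $y''=(0,\frac32,\frac32)$ on the first pieces show that the optimal value of the LP is $0$. The point

$$v=\tfrac1{12}(-2,1,1),\qquad i'=\tfrac1{12}(-2,7,7),\qquad i''=\tfrac1{12}(-10,-1,-1)$$

is also optimal, but it violates the equation for $i''_1$.

The second example illustrates Theorem 3.

**Example 2.** The cycle with arcs $z\to a$, $z\to b$, $a\to z'$ and $b\to z'$ has a universal objective for all slopes. Adding an arc between $a$ and $b$, in either direction, produces the Wheatstone bridge. The paths $a,z,b$ and $a,z',b$ are not directed, so this is a bad theta. Some choice of two-piece resistors with slope ratio at most 11 therefore makes the conditions (3) unsatisfiable on it.

For networks, these results settle the scope of the conditions of [8] with $c=0$ in two respects: exactly in terms of the graph, and up to a constant factor in terms of $\kappa-1$. Two questions remain. By Corollary 1, the limit points of $(\kappa^*(N)-1)\ln N$ lie between $1/2$ and $6\ln2$, and we do not know whether there is a limit. We also do not know the analogue of Theorem 3 when a prescribed set of arcs is required to be linear.
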